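# The Critical Number of Neighbours in kth Nearest Neighbour Clustering

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The kth nearest neighbour clustering procedure of Wong and Lane was put forward as strongly set-consistent when $k/N\to0$ and $k/\log N\to\infty$. In this paper the second condition is replaced by a sharp one, for uniformly continuous densities in a fixed dimension $p\ge2$ and for $k/N\to0$. Any two disjoint high-density clusters are eventually separated, with probability 1, once $k$ exceeds a suitable multiple of $\log N$. The best multiple is determined exactly when the clusters have interior points and their contrast with the valley between them is below a bound depending only on $p$. Below this multiple, the probability of separation tends to zero. It follows that $k/\log N\to\infty$ is necessary for set-consistency at every positive density that has two disjoint clusters. In the limit of low contrast, the procedure needs at most 5/8 of the neighbours needed by unpruned robust single linkage, and this bound falls to 1/4 as $p$ grows.

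Keywords: HIGH-DENSITY CLUSTERS; kTH NEAREST NEIGHBOUR CLUSTERING; LARGE DEVIATIONS; SET-CONSISTENCY; SHARP THRESHOLD.

## 1. INTRODUCTION

### 1.1 Shortcomings of the Known Consistency Theorems

Hartigan (1981) showed that single linkage is not set-consistent in two or more dimensions, although it is consistent in a fractional sense (see also Penrose, 1995). Wong and Lane (1981, 1983) proposed applying single linkage to pooled kth nearest neighbour density estimates. Their theorem asserts strong set-consistency for positive, uniformly continuous densities, provided that

(a) $k/N\to0$, and

(b) $k/\log N\to\infty$.

As Chaudhuri et al. (2014) point out, their argument concerns the level sets of the density estimate, and not the tree that the algorithm computes.

Later work has mostly treated procedures in which a link is made only after both of its ends have reached the current density level. Chaudhuri and Dasgupta (2010) introduced robust single linkage, which extends a method of Wishart (1969). They showed that a sufficiently large multiple of $p\varepsilon^{-2}\log N$ neighbours resolves a valley of relative depth $\varepsilon$, if the linking radius is enlarged by a factor between $\sqrt2$ and 2. Kpotufe and von Luxburg (2011) and Chaudhuri et al. (2014) obtained related results for nearest neighbour graphs, with rules for pruning false clusters. Eldridge et al. (2015) proved that the merge heights of robust single linkage converge. Maier et al. (2009) studied the choice of $k$ at a single density level.

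These consistency theorems give sufficient conditions, with constants that are not sharp. They do not say how many neighbours a given pair of clusters requires, whether (b) is necessary, or whether pooling is of any benefit. The three questions are taken up here.

### 1.2 A Quantitative Approach to Set-Consistency

Let $x_1,x_2,\dots$ be independent observations from a distribution $F$ on $R^p$ with uniformly continuous density $f$. Such a density is bounded, and $\{f\ge s\}$ is compact for every $s>0$. A *high-density cluster* is a connected component of one of these sets (Hartigan, 1975).

For disjoint clusters $A$ and $B$, put
$$\lambda=\min_{A\cup B}f,\qquad \mu=\sup\{s>0: A\text{ and }B\text{ lie in one component of }\{f\ge s\}\},$$
with $\mu=0$ if there is no such $s$. A decreasing intersection of compact connected sets is connected, so $\mu<\lambda$. The *contrast* of the pair is
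$$\gamma=\lambda/\mu\in(1,\infty].$$

A tree $T_N$ on the first $N$ observations *separates* $A$ and $B$ if the smallest sample clusters containing the observations in $A$ and in $B$ are disjoint. A procedure is *strongly set-consistent* at $f$ if every disjoint pair is separated for all large $N$, with probability 1. The problem is to find the least $k$ that separates a pair of given contrast.

### 1.3 Development of the Critical Constant

It will be shown that, for $p\ge2$ and small contrasts, the critical value of $k/\log N$ is $1/I(\gamma)$. The function $I$ is given by an optimization over three real parameters. It measures the cost of the cheapest way to cut an observation off from its cluster. Under pooling, a low density estimate at the observation is not enough for this: the estimates must also be low all round the boundary of its neighbourhood.

Several ideas are borrowed. The division of the proof into connectedness and separation, and the use of relative deviation bounds, follow Chaudhuri and Dasgupta (2010). Failure through percolation across a valley goes back to Hartigan (1981). Balancing the number of locations against the probability of a local event is the usual method for extreme nearest neighbour distances (Penrose, 2003). The isolated clump used for very small $k$ is adapted from Balister et al. (2005), and Balister et al. (2009) proved that a critical constant exists for connectivity of the planar nearest neighbour graph. The contribution here is the identification and exact evaluation of the obstruction to set-consistency. The results are asymptotic in a fixed dimension, and do not replace the finite-sample bounds cited above.

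The procedure and the function $I$ are described in Section 2. The main theorem is proved in Section 3. Other procedures are compared in Section 4, and an example is given in Section 5.

## 2. THE CLUSTERING PROCEDURE AND ITS RATE FUNCTION

Throughout, $p\ge2$ and $2\le k=k(N)\le N$. The closed ball with centre $x$ and radius $R$ is $S(x,R)$, and $v$ is the volume of $S(0,1)$. Lebesgue measure divided by $v$ is denoted by $m$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(m)$. The uniform probability measure on the unit sphere is $\sigma$.

### 2.1 The Density Estimation Stage

For $x\in R^p$, let $d(x)$ be the radius of the smallest closed ball about $x$ containing at least $k$ of $x_1,\dots,x_N$. The function $d$ is 1-Lipschitz. The density estimate $k/(Nv\,d(x)^p)$ is at least $s$ exactly when $d(x)\le\rho(s)$, where
$$\rho(s)=\{k/(Nvs)\}^{1/p}.$$
An observation with $d(x)\le\rho(s)$ is called *active* at level $s$.

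Apart from Chernoff's bounds, one published estimate is needed.

**Lemma 1** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1): Let $F_N$ be the empirical distribution, and let a class of sets have shatter coefficient $\mathcal S$ on $2N$ points. Each of the inequalities
$$F(H)-F_N(H)\le y\sqrt{F(H)},\qquad F_N(H)-F(H)\le y\sqrt{F_N(H)}$$
holds for all $H$ in the class with probability at least $1-4\mathcal S e^{-Ny^2/4}$.

For balls and differences of two balls, open or closed, $\mathcal S\le(2N+1)^{2p+2}$. Hence, with probability 1, for all large $N$ and all such $H$,
$$|NF_N(H)-NF(H)|\le C\{\sqrt{NF(H)\log N}+\log N\},\tag{2.1}$$
where $C$ depends only on $p$.

### 2.2 The Hierarchical Clustering Stage

**Definition 1:** Distinct observations $x,y$ are *neighbours* if $|x-y|\le\max\{d(x),d(y)\}$. They are *mutual neighbours* if $|x-y|\le\min\{d(x),d(y)\}$.

**Definition 2:** Fix $q\in\{1,p\}$ and let $\psi(a,b)=\{(a^q+b^q)/2\}^{1/q}$. Put $D(x,y)=\psi(d(x),d(y))$ for neighbours, and $D(x,y)=\infty$ otherwise.

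Wong and Lane define their distance by averaging volumes ($q=p$), but compute it by averaging radii ($q=1$). The two trees can differ, and both are covered here.

Let $G(s)$ be the graph joining the pairs with $D\le\rho(s)$. The single linkage tree $T_N$ consists of the components of the graphs $G(s)$, $s>0$, together with the whole sample. It separates $A$ and $B$ exactly when, for some $s$, the observations in $A$ lie in one component of $G(s)$ and those in $B$ lie in another. Since $\psi$ is at least the smaller of its arguments, and at least half the larger,
$$\text{every edge of }G(s)\text{ has an active end and length at most }2\rho(s).\tag{2.2}$$

### 2.3 The Rate Function

For $1<\gamma<\infty$ write $\varepsilon=\gamma-1$ and $t=\gamma^{1/p}$. For $t\le R\le2^{1/q}t$, define $R'\le t$ by $\psi(R,R')=t$. Let $h_R$ be the indicator of $S(0,R)$, and let
$$g_R(z)=\sigma\{w:|z-Rw|\le R'\}.$$

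**Definition 3:** With $\phi=ah_R+bg_R$, put
$$\Lambda_R(a,b)=\int(1-e^{-\phi})\,dm-a-b,\qquad I(\gamma)=\inf_R\ \sup_{a,b\ge0}\Lambda_R(a,b).$$

Let $h$ and $g$ be the functions obtained when $R=R'=1$. Put
$$K_1=\langle h,g\rangle,\qquad K_2=\|g\|^2,\qquad Q_p=\|h+g\|^2=1+2K_1+K_2.$$
The function $g$ is radially nonincreasing, is at most 1/2 off the origin, and has integral 1. Now $K_2$ is an average of integrals of $g$ over unit balls, so $K_2\le K_1\le1/2$. Also $K_1$ is the measure of a lens contained in a ball of radius $\sqrt3/2$. Therefore
$$1<Q_p\le\min\{5/2,\ 1+3(3/4)^{p/2}\},\qquad Q_p>4K_2.\tag{2.3}$$

**Lemma 2:** Fix $C_1\ge4$. The following hold for all sufficiently small $\varepsilon$.

(i) If $R^p\le1+C_1\varepsilon$, then $\Lambda_R$ attains its supremum, and does so only where $a+b=O(\varepsilon)$, uniformly in $R$.

(ii) The infimum defining $I$ is attained with $R^p\le1+4\varepsilon$. The function $I$ is continuous, and $I(\gamma)=\{2/Q_p+o(1)\}\varepsilon^2$ as $\varepsilon\to0$.

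(iii) For optimal $R,a,b$, the function $u=e^{-\phi}$ satisfies
$$\int(u\log u-u+1)\,dm=I(\gamma),\qquad\int_{S(0,R)}u\,dm\le1,\qquad\int_{S(y,R')}u\,dm\le1\ \text{ for }|y|\le R.$$

**Proof:** Put $\alpha=R^p-1$ and $\alpha'=R'^p-1$. Then
$$\Lambda_R(a,b)=a\alpha+b\alpha'-\int(\phi-1+e^{-\phi})\,dm.$$
In the range of (i), $\alpha$ and $\alpha'$ are $O(\varepsilon)$, and $\alpha+\alpha'=2\varepsilon+O(\varepsilon^2)$. On $1/2\le|z|\le3/4$, the function $\phi$ exceeds a fixed positive multiple of $a+b$. So the integral is at least a fixed positive multiple of $\min\{a+b,(a+b)^2\}$. Since $\Lambda_R(0,0)=0$, (i) follows.

As $\varepsilon\to0$, $h_R\to h$ and $g_R\to g$ in $L^2$. Hence, uniformly for $a+b=O(\varepsilon)$,
$$\Lambda_R(a,b)=a\alpha+b\alpha'-\tfrac12\|ah+bg\|^2+o(\varepsilon^2).$$
Taking $a=b=2\varepsilon/Q_p$ gives $\sup\Lambda_R\ge2\varepsilon^2/Q_p+o(\varepsilon^2)$.

For the reverse bound, take $\alpha=2\varepsilon(1+K_1)/Q_p$, which lies between $\varepsilon$ and $3\varepsilon$. Then
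$$a\alpha+b\alpha'=(2\varepsilon/Q_p)\langle ah+bg,\,h+g\rangle+O(\varepsilon^3),$$
and completing the square gives $\sup\Lambda_R\le2\varepsilon^2/Q_p+o(\varepsilon^2)$.

For every $R$,
$$\sup\Lambda_R\ge\sup_a\Lambda_R(a,0)=\alpha-\log(1+\alpha),\tag{2.4}$$
which rules out $\alpha>4\varepsilon$. Both optimizations may thus be taken over compact ranges that vary continuously with $\gamma$. This proves (ii).

At the maximum, $\int h_Ru\,dm\le1$ and $\int g_Ru\,dm\le1$, with equality in the first if $a>0$ and in the second if $b>0$. So $a+b=\int\phi u\,dm$, which gives the identity in (iii).

Fix a unit vector $e$, and let $M(r)$ be the Lebesgue integral of $u$ over $S(re,R')$. As $u$ is radial, $M(R)/v=\int g_Ru\,dm\le1$. It remains to show that $M$ is nondecreasing on $[0,R]$. Slicing parallel to $e$ gives, for almost every $r$,
$$M'(r)=\int_{\omega\perp e,\ |\omega|\le R'}\{u(z_+)-u(z_-)\}\,d\omega,\qquad z_\pm=\bigl(r\pm\sqrt{R'^2-|\omega|^2}\bigr)e+\omega,$$
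where $|z_+|\ge|z_-|$. Moreover,
$$g_R(z)=\sigma\Bigl\{w:\ w\cdot e\ge\frac{|z|^2+R^2-R'^2}{2R|z|}\Bigr\}.$$
Hence $u$ is radially nondecreasing for $|z|\ge r_0=(R^2-R'^2)^{1/2}=O(\sqrt\varepsilon)$.

The integrand can therefore be negative only if $|z_-|<r_0$. This forces $|\omega|<r_0$ and $r\ge1/2$, and the integrand is then at least $-b$. On the other hand, if $r\ge1/2$ and $1/8\le|\omega|\le1/4$, then $r_0<|z_-|\le3/4$ and $|z_+|\ge7/5$. There $g_R(z_-)-g_R(z_+)$ is bounded away from zero, so the integrand is at least a fixed positive multiple of $b$. Since $r_0^{p-1}\to0$, it follows that $M'\ge0$. ∎

## 3. A SHARP CONDITION FOR STRONG SET-CONSISTENCY

**Theorem 1:** For each $p\ge2$ there is a $\gamma_0>1$, depending only on $p$, with the following properties. Let $f$ be a uniformly continuous density on $R^p$, let $A$ and $B$ be disjoint high-density clusters with contrast $\gamma$, and let $k/N\to0$.

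(i) If
$$\liminf k/\log N>1/I(\min\{\gamma,\gamma_0\}),$$
then, with probability 1, $T_N$ separates $A$ and $B$ for all large $N$.

(ii) If $\gamma<\gamma_0$, both clusters have interior points, and
$$\limsup k/\log N<1/I(\gamma),$$
then the probability that $T_N$ separates $A$ and $B$ tends to zero.

The critical constant satisfies $1/I(\gamma)\sim Q_p/\{2(\gamma-1)^2\}$ as $\gamma\downarrow1$.

For $p\ge2$, part (i) contains the theorem of Wong and Lane. It does not require $f$ to be positive or the clusters to have connected interiors.

**Corollary:** Let $p\ge2$ and $k/N\to0$. Let $f$ be positive and uniformly continuous, with at least two disjoint high-density clusters. Then the procedure is strongly set-consistent at $f$ if and only if $k/\log N\to\infty$. When this condition fails, the procedure is not even set-consistent in probability.

The proofs are completed in Section 3.4. Two of the lemmas use the following *detour property*, which holds because spheres are connected when $p\ge2$. Given finitely many disjoint closed balls, a path whose ends lie outside their interiors can be made to avoid the interiors. For each ball, replace the part between first entry and last exit by an arc on its boundary.

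### 3.1 Connectedness Within a Cluster

**Lemma 3:** There is a $\gamma_0>1$, depending only on $p$, for which the following holds. Let $1<\gamma\le\gamma_0$, $0<\zeta\le(\gamma-1)^2$, $k/N\to0$ and $\liminf k/\log N>1/I(\gamma)$. Let $W$ be an open ball such that $0<\lambda\le f\le(1+\zeta)\lambda$ on the concentric ball of twice the radius. Then, with probability 1, for all large $N$ the observations in $W$ lie in one component of $G(\lambda/\{(1+\zeta)\gamma\})$.

**Proof:** Finitely many smallness conditions, depending only on $p$, will be placed on $\varepsilon=\gamma-1$. They determine $\gamma_0$.

*STEP 1: Change of scale.* Choose $c<\liminf k/\log N$ and $I'<I(\gamma)$ with $cI'>1$. Let $n$ be the largest number of the form $\lceil(1+\zeta/2)^j\rceil$ not exceeding $N$. Then $N\le(1+\zeta)n$ for large $N$.

Take $\{k/(nv\lambda)\}^{1/p}$ as the unit of length. In this unit the graph in the lemma contains the graph $G^*$ of pairs with $D\le t$. For the rest of the proof, "active" means $d\le t$. All points and sets considered lie within a bounded number of units of $W$. There, when $k/n$ is small, the $m$-density of $nF/k$ is between 1 and $1+\zeta$, and that of $NF/k$ is between 1 and $(1+\zeta)^2$.

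For each pair $(n,k)$ with $k\ge c\log n$ and $k/n$ small, some exceptional events will be specified. They depend only on $x_1,\dots,x_n$, and their total probability is $O(ne^{-kI'})$. The sum over $k$ is $O(n^{1-cI'})$, which is summable along the geometric sequence of values of $n$. By the Borel–Cantelli lemma, it may be assumed that none of them occurs, and that (2.1) holds.

*STEP 2: Uniform estimates.* Let $\nu=NF_N/k$. By Lemma 2, $\log N\le kI(\gamma)\le3\varepsilon^2k$. So (2.1) gives
$$|\nu(H)-m(H)|\le C\{\varepsilon\sqrt{m(H)}+\varepsilon^2\}\tag{3.1}$$
for balls and differences of balls with $m(H)\le3^p$. Put
$$\xi(x)=d(x)^p-1,\qquad X(x)=1-\nu(S(x,1)).$$
With constants depending only on $p$,
$$|\xi(x)|\le C\varepsilon,\qquad|\xi(x)-X(x)|\le C\varepsilon^{3/2},\tag{3.2}$$
$$|X(x)-X(x')|\le C\{\varepsilon|x-x'|^{1/2}+\varepsilon^2\}\quad\text{for }|x-x'|\le1.\tag{3.3}$$

The first bound follows by applying (3.1) to balls. For the second, the open and closed balls of radius $d(x)$ about $x$ have $\nu$-measure less than 1 and at least 1, respectively. Each differs from $S(x,1)$ by a shell of measure $O(\varepsilon)$, to which (3.1) applies. For (3.3), apply (3.1) to the two differences of the unit balls, which have equal measure $O(|x-x'|)$. Finally, (3.1) shows that every ball of a fixed radius contains an observation if $\varepsilon$ is small enough.

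*STEP 3: No inactive observation in $W$ is isolated in $G^*$.* Suppose that $x$ is such an observation, and put $R=d(x)>t$. By (3.2), $R^p\le1+C\varepsilon$. Every other observation $y$ in $S(x,R)$ has $d(y)>R'$. For unit vectors $w$, put
$$\delta(w)=\{R'-d(x+Rw)\}_+.$$
This function is 2-Lipschitz, and is at most 1/4 by (3.2). Three facts follow.

1. The open ball of radius $R$ about $x$ contains fewer than $k$ observations.
2. So does each open ball of radius $R'-\delta(w)$ about $x+Rw$.
3. There is no observation in $x+E$, where $E=\{rw:\ |w|=1,\ R-\delta(w)<r<R\}$. Indeed, the Lipschitz property gives $d<R'$ on this set.

Let $(a,b)$ maximize $\Lambda_R$, and let $\phi=ah_R+bg_R$. Let $\tilde\phi\le\phi$ be obtained by replacing the radius $R'$ by $R'-\delta(w)$ in the definition of $g_R$. Then
$$\int(\phi-\tilde\phi)\,dm\le bp2^{p-1}\int\delta\,d\sigma,\qquad m(E)\ge p2^{1-p}\int\delta\,d\sigma.$$
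By Lemma 2(i), $e^{-a-b}\ge4^{p-1}b$ for small $\varepsilon$. Consequently
$$\int(1-e^{-\tilde\phi}1_{E^c})\,dm-a-b\ \ge\ \Lambda_R(a,b)-\int(\phi-\tilde\phi)\,dm+e^{-a-b}m(E)\ \ge\ I(\gamma).\tag{3.4}$$
In words, leaving a gap in the sample costs more than it saves.

The parameters $x,R,\delta$ are random, and must be discretized. The pairs $(R,\delta)$ with $t\le R\le(1+C\varepsilon)^{1/p}$, and with $\delta$ 2-Lipschitz and valued in $[0,1/4]$, form a compact set in the uniform metric. For each such pair, reduce slightly the radii of all the balls defining $\tilde\phi$, to obtain $\phi^*$. Also replace the open set $E$ by a compact subset $E^*$. By dominated convergence, this can be done so that the left side of (3.4) remains above $I'$.

If facts 1–3 hold for parameters close enough to $(z,R,\delta)$, then
$$\sum_{i\le n}\phi^*(x_i-z)\le(a+b)k,\quad\text{and none of }x_1,\dots,x_n\text{ lies in }z+E^*.\tag{3.5}$$
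By compactness, finitely many pairs $(R,\delta)$ suffice, with $z$ ranging over $O(n)$ points of a lattice of fixed mesh. For each choice, Markov's inequality bounds the probability of (3.5) by
$$\exp\Bigl\{(a+b)k-k\int(1-e^{-\phi^*}1_{(E^*)^c})\,dm\Bigr\}\le e^{-kI'}.$$
The events (3.5) are declared exceptional, and Step 3 follows.

*STEP 4: The active observations within distance 2 of $W$ lie in one component of $G^*$.* Put
$$Z(x)=\int X(x+w)\,\sigma(dw),\qquad Y=X+Z.$$
Choose constants depending only on $p$, in the following order. Where (3.2) or (3.3) is used, $\varepsilon$ is understood to be small enough.

- Choose $\beta_1\in(0,1/3)$ with $(1-3\beta_1)^2>4K_2/Q_p$. This is possible by (2.3).
- Choose $\eta_1\in(0,1/10)$ so that $X(x)\ge(1+\beta_1)\varepsilon$ implies $\xi>\varepsilon$ on $S(x,2\eta_1)$.
- Choose $\chi\in(0,1)$ so that $\|(h+g)(\cdot-z)+(h+g)(\cdot-z')\|^2\le4Q_p(1-\chi)$ whenever $\eta_1/2\le|z-z'|\le7\eta_1$. This is possible by compactness and the parallelogram law, since distinct translates of $h+g$ differ in $L^2$.
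- Choose $\beta\in(0,\beta_1/2)$ with $(2-3\beta)^2>4(1-\chi)$.
- Choose $\eta\in(0,\eta_1/4)$ so that $X$ changes by at most $\beta\varepsilon/2$ over distances up to $4\eta$.

Let $Z_n\ge Z$ and $Y_n\ge Y$ be the corresponding functions computed from $x_1,\dots,x_n$ alone. Take a lattice that comes within $\eta$ of every point. For lattice points $z,z'$ near $W$, declare the following events exceptional:
$$Z_n(z)\ge(1-3\beta_1)\varepsilon;$$
$$Y_n(z)+Y_n(z')\ge2(2-3\beta)\varepsilon,\quad\text{where }\eta_1/2\le|z-z'|\le7\eta_1.$$
There are $O(n)$ of them.

For bounded $\varphi\ge0$ supported near $W$ and $y>0$, Chernoff's method with $e^{-r}\le1-r+r^2/2$ gives
$$P\Bigl\{\int\varphi\,dm-k^{-1}\sum_{i\le n}\varphi(x_i)\ge y\Bigr\}\le\exp\Bigl\{-\frac{ky^2}{2(1+\zeta)\|\varphi\|^2}\Bigr\}.$$
Apply this to a translate of $g$, and to the sum of two translates of $h+g$. The resulting exponents are at least $k$ times
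$$\frac{(1-3\beta_1)^2\varepsilon^2}{2(1+\zeta)K_2}\qquad\text{and}\qquad\frac{(2-3\beta)^2\varepsilon^2}{2(1+\zeta)Q_p(1-\chi)}.$$
By Lemma 2(ii), both exceed $I(\gamma)$ for small $\varepsilon$. So these events have the required total probability.

Call a point $x$ within distance 5 of $W$ *bad* if $Y(x)\ge(2-2\beta)\varepsilon$. In the absence of exceptional events, $Z<(1-2\beta_1)\varepsilon$ throughout this region. Hence every bad point has $X\ge(1+\beta_1)\varepsilon$. Also, no two bad points are at a distance in $[\eta_1,6\eta_1]$.

Take a maximal family of bad points at mutual distances greater than $6\eta_1$. The closed balls of radius $2\eta_1$ about them are disjoint, contain all bad points in their interiors, and contain no active observation. By the detour property, any two active observations within distance 2 of $W$ are joined by a path of points that are not bad.

If $x$ is not bad, there is a unit vector $w$ with $X(x)+X(x+w)<(2-2\beta)\varepsilon$. Choose an observation $y$ within $\eta$ of $x+(1-3\eta)w$. For every observation $x'$ in $S(x,\eta)$,
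$$|x'-y|\le1-\eta\le d(x'),\qquad\xi(x')+\xi(y)\le(2-\beta)\varepsilon+2C\varepsilon^{3/2}\le2\varepsilon.$$
Since $q\le p$, this gives $D(x',y)\le t$. So all observations in $S(x,\eta)$ belong to one component of $G^*$. Because $S(x,\eta/2)$ contains an observation, this component is locally constant along the path, and hence constant. This proves Step 4.

By Step 3, every inactive observation in $W$ has an edge in $G^*$. Its other end is active, and is within distance 2 by (3.2). The lemma follows from Step 4. ∎

### 3.2 Behaviour in the Valley

The next two lemmas show that paths between the clusters first appear at level $\mu$, however small a multiple of $\log N$ is used for $k$. In both, $k/N\to0$ and $\liminf k/\log N>0$, and $\rho$ stands for $\rho(s)$.

**Lemma 4:** If $\mu<s<\lambda$, then, with probability 1, for all large $N$ no component of $G(s)$ meets both $A$ and $B$.

**Proof:** Take $\mu<s'<s$. The clusters lie in different components of the compact set $\{f\ge s'\}$. This set is therefore a union of disjoint compact sets $A'\supset A$ and $B'\supset B$, at distance $5\Delta>0$, say.

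Suppose that a path of $G(s)$ runs from $A$ to $B$. Let $y$ be its first vertex at distance at least $2\Delta$ from $A'$. By (2.2), for large $N$ the point $y$ lies in a fixed bounded set, and $f<s'$ on $S(y,\Delta)$. Successive active vertices of the path are at most $4\rho$ apart. So, for any fixed $M$ and all large $N$, there are active vertices $y_1,\dots,y_M$ with
$$8j\rho\le|y_j-y|\le(8j+4)\rho.$$

Choose $\eta<1/2$ with $(1+\eta)^ps'/s<1$, and move each $y_j$ by at most $\eta\rho$ to a lattice of mesh proportional to $\rho$. The balls of radius $(1+\eta)\rho$ about the resulting points are disjoint and lie in $\{f<s'\}$. Together they contain at least $Mk$ observations, while the expected number is at most $Mk(1+\eta)^ps'/s$.

By Chernoff's bound, each such configuration has probability at most $e^{-c_1Mk}$, where $c_1>0$ does not depend on $M$. For fixed $M$ there are $O(N)$ configurations. The total probability is summable in $N$ when $M$ is large. ∎

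**Lemma 5:** If $0<s<\mu$ and both clusters have interior points, then with probability tending to 1 some component of $G(s)$ meets both $A$ and $B$. This remains true for any dissimilarity that is at most $\max\{d(x),d(y)\}$ on mutual neighbours.

**Proof:** Take $s<s'<\mu$. The clusters lie in one component of the open set $\{f>s'\}$. So there is a path $\Gamma$, from an interior point of $A$ to an interior point of $B$, with a fixed bounded neighbourhood on which $f>s'$.

Choose $\eta$ with $(1-\eta)^ps'>s$ and $(6\eta)^p\sup f<s/2$. Take a lattice of mesh proportional to $\rho$ that comes within $\eta\rho$ of every point. Call a lattice point $z$ *defective* if $S(z,\rho)$ lies in the neighbourhood of $\Gamma$ and one of the following holds:

1. $S(z,\eta\rho)$ contains no observation;
2. $S(z,(1-\eta)\rho)$ contains fewer than $k$ observations;
3. $S(z,6\eta\rho)$ contains at least $k$ observations.

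Near a nondefective $z$ there is an observation $x_z\in S(z,\eta\rho)$, and $5\eta\rho<d(x_z)\le\rho$. If two nondefective points are within $3\eta\rho$ of each other, the corresponding observations are equal or are mutual neighbours. In the latter case they are joined in $G(s)$.

Consider $M$ lattice points at mutual distances greater than $2\rho$. Chernoff's bound, applied to the union of the relevant balls, shows that they all have the same defect with probability at most $3e^{-c_1Mk}$. Fix $M$ so that $Ne^{-c_1Mk}\to0$. For any fixed $L$, with probability tending to 1, no ball of radius $L\rho$ contains $3M$ defective points so spaced. Hence no such ball contains more than $M'$ defective points, where $M'$ does not depend on $L$. Take $L=2M'$.

Surround each defective point by a closed ball of radius $\rho$. Repeatedly replace two intersecting balls by one that contains both and has at most the sum of their radii. No ball can come to hold more than $M'$ of the original balls, because the first to do so would have radius at most $2M'\rho$. The process therefore ends with disjoint balls of radius at most $M'\rho$.

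If an end of $\Gamma$ lies in one of these balls, move it to the boundary; for large $N$ it stays well inside its cluster. Now apply the detour property. Every point of the new path is at least $\rho$ from every defective point. Traverse this path in steps of at most $\eta\rho$, and pass to the nearest lattice points $z$. The observations $x_z$ form the required path in $G(s)$. ∎

### 3.3 Occurrence of Rare Configurations

**Lemma 6:** Suppose that $0<\lambda\le f\le(1+\zeta)\lambda$ on a ball $W$, and take $\rho((1+\zeta)\lambda)$ as the unit of length. Partition a fixed ball $S(0,L)$ into cells $C_1,\dots,C_J$ of positive measure. Fix $\nu_j\ge0$, and let $n_j\ge0$ be integers with $|n_j-k\nu_j|\le1$. Put
$$\mathcal H=\sum_j\Bigl\{\nu_j\log\frac{\nu_j}{m(C_j)}-\nu_j+m(C_j)\Bigr\}+\zeta\sum_j\nu_j.$$
If $\mathcal H\limsup k/\log N<1$ and $k=O(\log N)$, then with probability tending to 1 some translate of $S(0,L)$ inside $W$ has exactly $n_j$ observations in its $j$th cell, for every $j$.

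**Proof:** The ball $W$ contains a number of disjoint translates of order $N/k$. In each, the expected count in the $j$th cell lies between $km(C_j)/(1+\zeta)$ and $km(C_j)$. By Stirling's formula, independent Poisson counts with these means take the prescribed values with probability at least $\exp\{-k\mathcal H-O(\log k)\}$.

For one translate or two, the cells have total probability $\pi=O(N^{-1}\log N)$ and total prescribed count $l=O(\log N)$. The ratio of the multinomial probability to the Poisson probability is
$$N^{-l}N(N-1)\cdots(N-l+1)(1-\pi)^{N-l}e^{N\pi},$$
which tends to 1 uniformly. So the number of successful translates has mean tending to infinity, and variance of smaller order than its squared mean. Chebyshev's inequality completes the proof. ∎

### 3.4 Proof of the Theorem

Take $\gamma_0$ small enough for Lemmas 2 and 3. The asymptotic formula for $1/I$ is Lemma 2(ii).

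**Proof of (i):** Put $\gamma_*=\min\{\gamma,\gamma_0\}$. By continuity of $I$, there is a $\gamma_1\in(1,\gamma_*)$ with $\liminf k/\log N>1/I(\gamma_1)$. Choose $\zeta\le(\gamma_1-1)^2$ with $(1+\zeta)^2\gamma_1<\gamma_*$, and put
$$s=\lambda/\{(1+\zeta)^2\gamma_1\}.$$
Then $\mu<s<\lambda$.

Cover $A$ by finitely many open balls centred in $A$, such that $f$ varies by a factor of at most $1+\zeta$ on the double of each. On each double, $f\ge\lambda/(1+\zeta)$. By Lemma 3, the observations in each ball eventually lie in one component of $G(s)$. Since $A$ is connected, the balls are linked through their nonempty intersections, and each intersection eventually contains an observation. Thus the observations in $A$ lie in one component of $G(s)$. The same holds for $B$, and the two components are different by Lemma 4.

**Proof of (ii):** Suppose without loss of generality that $\min_Af=\lambda$. Then $f=\lambda$ on the boundary of $A$. As $A$ has interior points, for every $\zeta>0$ it contains a ball $W$ on which $\lambda\le f\le(1+\zeta)\lambda$. By passing to subsequences, it is enough to treat the two cases below, where $c_0>0$ depends only on $p$.

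*Case 1: $k\le c_0\log N$.* Apply Lemma 6 with $\zeta=1$ and $L=4$. Prescribe $k$ observations in $S(0,1)$ and none in $1<|z|\le3$. Divide the shell $3<|z|\le4$ into cells of diameter less than 1, and prescribe $k$ observations in each. The value of $\mathcal H$ depends only on $p$; take $c_0=1/(2\mathcal H)$.

In this configuration, each observation in $S(0,1)$ has $d\le2$. Every other observation $y$ has $|y|>3$ and $d(y)<|y|-1$. So no observation in $S(0,1)$ has a neighbour outside it. The observations in $A$ are then not connected in any $G(s)$, and separation fails.

*Case 2: $k>c_0\log N$.* Put $c=\limsup k/\log N$. Choose $\gamma_2\in(\gamma,\gamma_0)$ with $cI(\gamma_2)<1$. Then choose $\zeta>0$ and $s<\mu$ with
$$c\{I(\gamma_2)+4^p\zeta\}<1,\qquad(1+\zeta)\lambda/s<\gamma_2.$$
In the unit of Lemma 6, $\rho(s)<t_2=\gamma_2^{1/p}$. Choose $\eta>0$ with $\rho(s)<t_2-2\eta$.

Let $R,R',u$ be given by Lemma 2(iii) for $\gamma_2$. Partition $S(0,4)$ into cells of diameter at most $\eta$, and put
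$$\nu_j=\int_{C_j}u\,dm,\qquad n_j=\lceil k\nu_j\rceil-1.$$
By Jensen's inequality, $\mathcal H\le I(\gamma_2)+4^p\zeta$. So the configuration occurs in $W$ with probability tending to 1. Take its centre as the origin.

For $|y|\le R$, every cell meeting $S(y,R'-\eta)$ lies in $S(y,R')$. By Lemma 2(iii), these cells hold fewer than $k$ observations in all, so $d(y)>R'-\eta$. In the same way $d(0)>R-\eta$. Since $k\to\infty$, the cell containing the origin holds an observation $x$, and $d(x)>R-2\eta$.

Let $y$ be any neighbour of $x$, and put $\Delta=(|y|-R)_+$. Definition 1 and the Lipschitz property give
$$\max\{d(x),d(y)\}\ge R+\Delta-2\eta,\qquad\min\{d(x),d(y)\}\ge(R'-\Delta)_+-2\eta.$$
Since $q\ge1$ and $R\ge R'$, convexity gives $\psi(R+\Delta,(R'-\Delta)_+)\ge\psi(R,R')=t_2$. By Minkowski's inequality,
$$D(x,y)\ge t_2-2\eta>\rho(s).$$

Thus $x$ is isolated in $G(s)$, and the observations in $A$ are not connected at any level $s$ or higher. By Lemma 5, with probability tending to 1, $A$ is joined to $B$ at every level $s$ or lower. Separation therefore fails. ∎

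**Proof of the Corollary:** Sufficiency follows from (i). For necessity, suppose that $k/\log N$ is bounded along a subsequence, and take two disjoint clusters. Since $f$ is positive, $\mu>0$.

For $\mu<\lambda'<\lambda$, consider the components of $\{f\ge\lambda'\}$ containing the two clusters. They are disjoint, have interior points, and have contrast $\lambda'/\mu$. As $\lambda'\downarrow\mu$, their critical constant tends to infinity. So for some $\lambda'$ the proof of (ii) applies along the subsequence. ∎

The restriction to small contrast in the exact formula cannot simply be dropped. By (2.4), $1/I(\gamma)\to0$ as $\gamma\to\infty$, whereas Case 1 produces failure for $k\le c_0\log N$ at every contrast. The exact constant for large contrasts is not determined here, and $\gamma_0$ has not been evaluated.

## 4. COMPARISON WITH PROCEDURES THAT DO NOT POOL

Call a dissimilarity $D'$ *unpooled* if $D'(x,y)\ge\max\{d(x),d(y)\}$ for all pairs, with equality for mutual neighbours. Robust single linkage is of this type, since it uses
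$$D'(x,y)=\max\{d(x),\,d(y),\,|x-y|/\kappa\},\qquad\kappa\ge1.$$
The choice $\kappa=1$ gives Wishart's hierarchy, which underlies HDBSCAN* (Campello et al., 2015). The nearest neighbour graph trees of Chaudhuri et al. (2014) are also of this type. All these trees are taken before pruning.

**Theorem 2:** Let $p\ge2$, and let $f$ be uniformly continuous. Let $A$ and $B$ be disjoint high-density clusters with interior points and contrast $\gamma<\infty$. If $k/\log N\to c$, where
$$0<c<1/(\gamma-1-\log\gamma),$$
then the single linkage tree of any unpooled dissimilarity separates $A$ and $B$ with probability tending to zero.

**Proof:** Choose $\gamma_2>\gamma$ with $c(\gamma_2-1-\log\gamma_2)<1$. Repeat Case 2 above, partitioning $S(0,t_2)$ and taking $u=1/\gamma_2$ on this ball. Then $\int u\,dm=1$ and $\mathcal H=\gamma_2-1-\log\gamma_2+\zeta$.

For small $\zeta$, Lemma 6 produces an observation $x$ in the cluster of lower level with $d(x)>t_2-2\eta>\rho(s)$, for some $s<\mu$. This observation is isolated at level $s$. Lemma 5 applies as before. ∎

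As $\gamma\downarrow1$, the bound in Theorem 2 is asymptotic to $2/(\gamma-1)^2$. The ratio of the critical constant in Theorem 1 to this bound therefore tends to $Q_p/4$. By (2.3), $Q_p/4$ is at most 5/8, and it tends to 1/4 as $p\to\infty$.

Hence, for every sufficiently small contrast, there is an interval of values of $c$ on which the two kinds of procedure behave in opposite ways. With $k\sim c\log N$, the pooled procedure eventually separates the clusters with probability 1, while every unpooled procedure fails with probability tending to 1.

## 5. AN EXAMPLE

For $0<|z|\le2$, one has $g(z)=\pi^{-1}\arccos(|z|/2)$ in the plane and $g(z)=1/2-|z|/4$ in three dimensions. Integration gives the following values.

| $p$ | $K_1$ | $K_2$ | $Q_p$ | $Q_p/4$ |
|---|---|---|---|---|
| 2 | $2/3-\sqrt3/(2\pi)$ | $1/2-2/\pi^2$ | 2.079 | 0.520 |
| 3 | $5/16$ | $1/5$ | 1.825 | 0.456 |

Let $f$ be the equal mixture of two bivariate normal densities with identity covariance and means $(\pm\theta,0)$, where $\theta>1$. For small $\varepsilon>0$, the set $\{f\ge(1+\varepsilon)f(0)\}$ has two components, and their contrast is $1+\varepsilon$.

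By Theorem 1, the critical value of $k/\log N$ for this pair is asymptotic to $(Q_2/2)\varepsilon^{-2}\approx1.04\,\varepsilon^{-2}$ as $\varepsilon\to0$. By Theorem 2, unpruned robust single linkage fails at every fixed positive multiple of $\log N$ below a bound asymptotic to $2\varepsilon^{-2}$. By the Corollary, no fixed multiple of $\log N$ makes the pooled procedure set-consistent for all pairs of clusters of this density.
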